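# On the Scaling Law of Unicity under Random App Visibilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of re-identification report that unicity, the share of $K$-item combinations held by a single user, falls only slowly as users are added. Known derivations rely on a specific model of the items or of their frequencies. We prove a scaling law that allows arbitrary correlations between apps. The users' app lists are arbitrary, and each app is recorded with its own independent random probability, called its visibility. We assume that expected record lengths are much larger than $K^2$. We also assume that the visibilities have a smooth component and $K$ is large, or that they are log-gamma and widely spread.

At most sample sizes in any long logarithmic range, the unicity $H_1$ then determines the whole abundance distribution: the share of combinations held by exactly $j$ users is close to $\frac{H_1}{j}\prod_{i<j}(1-H_1/i)$. With smooth visibilities, multiplying the population by $e^s$ lowers expected unicity by at most $O(s/K)$, up to an error that vanishes for long records. With log-gamma visibilities, we determine exactly which unicity curves can arise in the limit.

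**Categories and Subject Descriptors:** K.4 [Public Policy Issues]: Privacy; G.3 [Probability and Statistics]

## 1. Introduction

A few facts about a person are often enough to find that person in a large dataset. This has been shown for visited places [2] and for smartphone apps [1, 4]. Achara, Acs and Castelluccia [1] found that about 95% of the four-app combinations among 54,893 Android users belong to one user only.

Such figures are measured on samples, whereas an advertiser who knows a few apps of a user faces the whole population. The authors of [1] therefore asked how unicity changes with the number of users. They set aside a calculation from download counts because apps are correlated in unknown ways. They fitted the curve $a\exp(-b\sqrt n)+c$ instead, supposing a positive floor $c$, and cautioned that their sample might be too small. Later studies also found a slow decline [3, 4]. Rocher, Hendrickx and de Montjoye [5] obtained an empirically successful scaling law by modelling frequencies with a Pitman–Yor process.

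Theory covers two extremes. Without assumptions, the related problems of predicting unseen species and disclosure risk can be solved only for populations logarithmically larger than the sample [6, 7]; see [8] for set-valued observations. With a specific model, power laws appear. Karlin [9] derived the abundance law of this paper from regularly varying frequencies, and Rouault [10] derived it for Markov sources. The closest result is due to Khmaladze [11], who obtained it for long questionnaires with independent answers. These derivations do not cover the unknown correlations that were the obstacle in [1].

We follow the approach of smoothed analysis [13]. The app lists may be chosen by an adversary, and each app is then recorded with a random probability of its own.

**Contributions:** The results below assume long records and sufficiently spread visibilities, as made precise in Section 2.

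- We show that the abundance distribution is close to a mixture of explicit power laws, whatever the lists are (Theorem 1). At most sample sizes it is close to a single such law, whose exponent is the unicity itself (Theorem 2). The bounds concern the realized dataset and do not depend on the number of users or apps.
- We bound how fast unicity can fall as the population grows, both for the measure of [1] and for each individual user (Theorem 3). With smooth visibilities, the bound for the measure of [1] reaches populations exponentially larger in $K$ than the sample.
- For log-gamma visibilities, we characterize all limiting unicity curves by one inequality (Theorem 4). This gives the optimal rate of decline and shows that no positive floor is forced.

## 2. Unicity of correlated app lists

We use the terminology of [1]. A *$K$-apps* is a set of $K$ apps. Its *support* in a dataset is the number of records containing it, and $\Omega$ is the set of $K$-apps with positive support.

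**Definition 1 (Abundance and unicity).** The relative abundance distribution (RAD) is $\mathbf H=(H_1,H_2,\dots)$, where $H_j$ is the fraction of $\Omega$ with support $j$. The unicity is $H_1$. If $\Omega$ is empty, we put $\mathbf H=(1,0,\dots)$.

**Definition 2 (Random visibilities).** Users $1,\dots,N$ have fixed finite lists $A_1,\dots,A_N$. Each app $a$ has a random visibility $\rho_a\in(0,1]$, independently of the other apps. Given the visibilities, each $a\in A_u$ enters the record $D_u$ independently with probability $\rho_a$.

The lists may contain duplicates, bundles of apps, communities and a few enormous users. A visibility can represent the chance that an installed app is seen running, which is how the data of [1] were collected. It can also represent a popularity factor that multiplies arbitrary individual tastes.

Throughout, one of the following conditions holds. Each defines a parameter $\kappa$, and our bounds are informative when $\kappa$ is small.

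- **(S) Smooth visibilities.** For some $0<\gamma\le 1/2$, each $a$ has an interval $I_a\subseteq[\gamma,1]$ of length $\gamma$ such that $\Pr[\rho_a\in B]\ge\gamma|B|$ for all Borel $B\subseteq I_a$. The laws may differ between apps. Put $\kappa=1/(\gamma^6K)$.
- **(G) Log-gamma visibilities.** Each $-\ln\rho_a$ has the gamma law with shape $\alpha$ and rate $\beta$, and $M=\alpha K\ge3$. Put $\kappa=(1+\beta)^2/M$.

Uniform visibilities are the case $\alpha=\beta=1$. For fixed $K$ and $\beta$, a large $\alpha$ makes $\kappa$ small. For large $K$, a slight perturbation suffices: $\alpha=1$ and $1+\beta=K^{1/3}$ erase an expected fraction $K^{-1/3}$ of the entries and give $\kappa=K^{-1/3}$.

We also assume throughout that
$$\ell:=\min_u E|D_u|\ \ge\ 6K^2 .$$

To vary the dataset size, give each user an independent standard exponential lifetime, and let $U_t$ be the set of users alive at time $t$. Thus $U_t$ is a sample at rate $e^{-t}$, and **larger $t$ means fewer users**. We write $\mathbf H(t)$ for the RAD of their records. The norm $\|\cdot\|$ is the Euclidean norm on sequences, and $C$ denotes absolute constants.

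## 3. Approximating abundance with a power law

**Definition 3 (Sibuya law [12]).** For $0\le\theta\le1$, let $\mathbf S(\theta)$ be the sequence
$$S_j(\theta)=\frac{\theta}{j}\prod_{i=1}^{j-1}\Big(1-\frac\theta i\Big),\qquad j\ge1 .$$

This is also called the Karlin–Rouault law. Its first term is $\theta$ and its generating function is $1-(1-z)^\theta$. For $0<\theta<1$ it decays like $j^{-1-\theta}$. The zero sequence $\mathbf S(0)$ represents a dataset in which nearly all supports are large. All theorems are proved in the appendices.

### 3.1 A mixture at every size

**Theorem 1.** *Under the assumptions of Section 2, for any lists there is a probability measure $w$ on $[0,1]$ such that*
$$E\Big\|\mathbf H(0)-\int\mathbf S(\theta)\,dw(\theta)\Big\|^2\le C\Big(\kappa+\frac{K^2}{\ell}\Big).$$

The support of a $K$-apps is thinned by a product of $K$ visibilities. On a logarithmic scale this product is spread so widely that its law is locally exponential. Each $K$-apps therefore contributes approximately a Sibuya law, with an exponent that depends on the lists.

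Some assumption on the visibilities is necessary. Suppose that all of them equal 1, and take many disjoint lists of equal length, each held by two users. Then $H_2=1$, whereas $S_2(\theta)\le1/8$ for every $\theta$.

### 3.2 A single law at most sizes

The adversary can combine different exponents at a chosen dataset size. Our main theorem says that such a balance cannot be kept over many sizes.

**Theorem 2 (Scaling law).** *Under the assumptions of Section 2, for any lists, any $t_0\ge0$ and any $T>0$,*
$$\frac1T\int_{t_0}^{t_0+T}E\big\|\mathbf H(t)-\mathbf S(H_1(t))\big\|^2\,dt\ \le\ C\Big(\frac1T+\kappa+\frac{K^2}{\ell}\Big).$$

When the right side is small, the lists typically affect the RAD through one number only. For example, a unicity of $0.75$ goes with $H_2\approx0.094$ and $H_3\approx0.039$.

The proof rests on a selection effect. As users are added, families of $K$-apps with larger exponents grow faster and take over. The variance of the exponents therefore pushes unicity upward, against a downward drift of only $O(\kappa)$. Since unicity stays in $[0,1]$, this variance is small at most sizes.

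The bound on the drift is an analogue of the Li–Yau inequality for the heat equation [14]. Obtaining a universal identity by perturbing and then averaging over a parameter is familiar from spin glasses [15].

The theorem also gives $H_1$ a second meaning. Take a dataset with $\|\mathbf H-\mathbf S(H_1)\|\le\varepsilon$ and keep each user with probability $q$. The expected numbers of distinct and of unique $K$-apps, divided by $|\Omega|$, are
$$1-\sum_jH_j(1-q)^j=q^{H_1}\pm\frac{\varepsilon}{\sqrt q},\qquad \sum_jH_j\,jq(1-q)^{j-1}=H_1q^{H_1}\pm\frac{\varepsilon}{\sqrt q},$$
by the generating function and Cauchy–Schwarz. So, within these errors, the number of identifying $K$-apps per user scales locally as $n^{-(1-H_1)}$ in the number $n$ of users. A Pitman–Yor model with discount $H_1$ has the same asymptotic behaviour.

## 4. Unicity in larger populations

### 4.1 How fast can unicity fall?

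In the paired example of Section 3.1, a 10% sample has unicity near $0.95$ while the population has unicity 0. Random visibilities with small $\kappa$ exclude such a collapse for long records.

We also treat the user-centred measure of [2]. Let $P_u(t)$ be the probability that a uniformly chosen $K$-apps of $D_u$ occurs in no record of $U_t\setminus\{u\}$. The case $|D_u|<K$ is counted as unique.

**Theorem 3 (Slow decline).** *Under the assumptions of Section 2, the following hold for any lists, all $s,t,t_0\ge0$ and all $T>0$.*

*(a) A sample overstates unicity only slightly on average:*
$$E H_1(t)\ \ge\ E H_1(t+s)-C\Big(\kappa s+\frac K{\sqrt\ell}\Big).$$

*(b) Averaged over sizes, the error is small in both directions:*
$$\frac1T\int_{t_0}^{t_0+T}E\big(H_1(t+s)-H_1(t)\big)^2dt\le C\Big(\frac sT+\kappa s+\frac{K^2}\ell\Big).$$

*(c) For every user $u$,*
$$0\le P_u(t+s)-P_u(t)\le C\Big((1+s)\sqrt\kappa+\frac K{\sqrt\ell}\Big).$$

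Under (S), with $\gamma$ fixed and long records, a fixed loss of expected unicity thus requires multiplying the population by $e^{\Omega(K)}$. By comparison, the curve $a\exp(-b\sqrt n)+c$ makes 80% of its decline within a factor of 480 in $n$. Over such a range, part (a) permits a decline of only $O(\kappa+K/\sqrt\ell)$.

### 4.2 Which curves are possible?

For log-gamma visibilities, the limiting answer is exact.

**Theorem 4 (Possible unicity curves).** *Assume (G), fix $\beta$, and take any sequence of pairs $(\alpha,K)$ with $M=\alpha K\to\infty$.*

*(a) Suppose that $K^2/\ell\to0$ and that $H_1(M\tau)$ converges in probability to a constant $\theta(\tau)$ for every $\tau$ in some subset of $[0,\infty)$. Then, on that subset,*
$$\tau+\frac1{\beta+\theta(\tau)}\quad\text{is nondecreasing.}\tag{1}$$

*(b) Conversely, let $\theta:[0,\infty)\to[0,1]$ satisfy (1). Then there are lists with $K^2/\ell\to0$ for which $H_1(M\tau)\to\theta(\tau)$ in probability at every continuity point $\tau>0$ of $\theta$.*

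Condition (1) has the form of Oleinik's one-sided condition for conservation laws [16]. For a sample of about $n$ users out of $N$, it says that in the limit
$$\frac1{\beta+\theta_{\rm population}}\le\frac1{\beta+\theta_{\rm sample}}+\frac{\ln(N/n)}{\alpha K}.$$
By part (b), this is the only constraint. Unicity may stay at any constant value, so every exponent in Theorem 2 occurs. It may also rise with the population, or fall to zero at the greatest permitted speed.

## 5. Conclusion

With long records and sufficiently spread independent visibilities, arbitrary app lists obey a common law. Unicity determines the abundance distribution at most dataset sizes, and it can decline only slowly as users are added. The results give a lower bound on expected population unicity, but no positive floor.

These are statements about a model. We have not tested the visibility assumption on data or optimized the constants. The dataset of [1] also contains records shorter than we require, so we make no numerical claim about the Android population. Apart from ensuring that lists have at least $K$ apps, the length assumption is used only in Lemma 4, to show that few pairs of $K$-apps intersect. Weakening it is a natural next step.

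## References

[1] J. P. Achara, G. Acs, C. Castelluccia. On the unicity of smartphone applications. arXiv:1507.07851, 2015.

[2] Y.-A. de Montjoye, C. Hidalgo, M. Verleysen, V. Blondel. Unique in the crowd: the privacy bounds of human mobility. *Scientific Reports*, 2013.

[3] A. Farzanehfar, F. Houssiau, Y.-A. de Montjoye. The risk of re-identification remains high even in country-scale location datasets. *Patterns*, 2021.

[4] V. Sekara, L. Alessandretti, E. Mones, H. Jonsson. Temporal and cultural limits of privacy in smartphone app usage. *Scientific Reports*, 2021.

[5] L. Rocher, J. Hendrickx, Y.-A. de Montjoye. A scaling law to model the effectiveness of identification techniques. *Nature Communications*, 2025.

[6] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[7] F. Camerlenghi, S. Favaro, Z. Naulet, F. Panero. Optimal disclosure risk assessment. *Ann. Statist.*, 2021.

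[8] E. Eriksson. The unseen species problem revisited. arXiv:2602.08769, 2026.

[9] S. Karlin. Central limit theorems for certain infinite urn schemes. *J. Math. Mech.*, 1967.

[10] A. Rouault. Lois de Zipf et sources markoviennes. *Ann. Inst. H. Poincaré B*, 1978.

[11] E. Khmaladze. Convergence properties in certain occupancy problems including the Karlin–Rouault law. *J. Appl. Probab.*, 2011.

[12] M. Sibuya. Generalized hypergeometric, digamma and trigamma distributions. *Ann. Inst. Statist. Math.*, 1979.

[13] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

[14] P. Li, S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 1986.

[15] S. Ghirlanda, F. Guerra. General properties of overlap probability distributions in disordered spin systems. *J. Phys. A*, 1998.

[16] O. Oleinik. Discontinuous solutions of non-linear differential equations. *Uspekhi Mat. Nauk*, 1957.

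[17] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

[18] B. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 1961.

## Appendix A. Proof of Theorem 1

Write $\xi_a=-\ln\rho_a$. For a $K$-apps $x$, write $\rho_x=\prod_{a\in x}\rho_a=e^{-\xi_x}$. For a law $\mathbf g$ on the positive integers, put
$$G_j=\sum_{i\ge j}g_i,\qquad V(\mathbf g)=g_1(1-g_1)-2g_2 .$$

### The Sibuya law

**Lemma 1.** *(i) $\|\mathbf S(\theta)-\mathbf S(\theta')\|^2\le2(\theta-\theta')^2$.*

*(ii) If $|jg_j-g_1G_j|\le\varepsilon$ for all $j$, then $\|\mathbf g-\mathbf S(g_1)\|^2\le4\varepsilon^2$.*

*Proof.* (i) Consider independent trials $i=1,\dots,j-1$ with success probabilities $\theta/i$. The derivative of $jS_j(\theta)$ is the probability of no success minus the probability of exactly one. Hence $|S_j'|\le1/j$, and $\sum_j j^{-2}<2$.

(ii) Put $\theta=g_1$, $r_j=jg_j-\theta G_j$ and $e_j=G_j-\prod_{i<j}(1-\theta/i)$. Then
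$$e_1=0,\qquad e_{j+1}=(1-\theta/j)e_j-r_j/j .$$
Induction gives $\theta|e_j|\le\varepsilon$. Therefore $|g_j-S_j(\theta)|=|\theta e_j+r_j|/j\le2\varepsilon/j$. The difference vanishes at $j=1$, and $\sum_{j\ge2}j^{-2}<1$. ∎

### A single $K$-apps

A *bump* is a random variable with density $\frac2\gamma\sin^2(\pi(z-c)/\gamma)$ on $[c,c+\gamma]$, for some $c\ge0$.

**Lemma 2.** *Let $m\ge1$ be an integer and let $t\ge0$. Given $\xi$, let $X\sim\mathrm{Bin}(m,e^{-t-\xi})$. Let $\mathbf g$ be the law of $X$ conditioned on $X\ge1$.*

*(i) If $\xi$ is a sum of $k\ge0$ independent bumps, then $\|\mathbf g-\mathbf S(g_1)\|^2$ and $-V(\mathbf g)$ are at most $C/(\gamma^2(k+1))$.*

*(ii) If $\xi$ is gamma with shape $M\ge3$ and rate $\beta$, then*
$$\|\mathbf g-\mathbf S(g_1)\|^2\le\frac{(1+\beta)^2}{M-2},\qquad -V(\mathbf g)\le\frac{(\beta+g_1)^2}{M-1}.$$

*Proof.* If $k=0$, both quantities in (i) are at most 2. We exclude this case.

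Let $b_j(z)=\Pr[\mathrm{Bin}(m,e^{-z})\ge j]$ and $p_j=b_j-b_{j+1}$. Differentiation gives
$$b_j'=-jp_j,\qquad b_1''=p_1-2p_2 .$$
Thus $\phi(t)=\Pr[X\ge1]=E\,b_1(t+\xi)$ satisfies
$$(\ln\phi)'=-g_1,\qquad(\ln\phi)''=V(\mathbf g).\tag{2}$$

Also $\phi(t)=\Pr[\zeta-\xi>t]$, where $\zeta$ is an independent maximum of $m$ standard exponentials. Bumps, the gamma variable and $\zeta$ have log-concave densities. Convolutions and tail functions of log-concave densities are log-concave [17]. Hence $V(\mathbf g)\le0$.

Write $\xi=\xi_1+\dots+\xi_k$, with $k=1$ in case (ii). Let $f_i$ be the density of $\xi_i$, let $\psi_i=f_i'/f_i$, and put
$$Y=\frac1k\sum_i\psi_i(\xi_i),\qquad Q=-\frac1{k^2}\sum_i\psi_i'(\xi_i).$$
Both $f_i$ and $f_i'$ vanish at the ends of the support, and $\psi_i^2=f_i''/f_i-\psi_i'$. With $b_j$ and $p_j$ evaluated at $t+\xi$, integration by parts gives
$$E[\psi_ib_j]=jE p_j,\qquad E[\psi_i\psi_{i'}b_1]=Eb_1''-\mathbf 1_{i=i'}E[\psi_i'b_1].$$
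Let $\langle\cdot\rangle$ denote expectation given $X\ge1$. Dividing by $\phi(t)$, we obtain
$$\langle Y\mathbf 1_{X\ge j}\rangle=jg_j,\qquad\langle Y^2\rangle=g_1-2g_2+\langle Q\rangle .$$
In particular $\langle Y\rangle=g_1$, and the conditional variance of $Y$ is
$$\sigma^2=V(\mathbf g)+\langle Q\rangle.\tag{3}$$

The number $jg_j-g_1G_j$ is the conditional covariance of $Y$ and $\mathbf 1_{X\ge j}$, so its absolute value is at most $\sigma/2$. Lemma 1 gives $\|\mathbf g-\mathbf S(g_1)\|^2\le\sigma^2$. By (3) and $V(\mathbf g)\le0$, both $\sigma^2$ and $-V(\mathbf g)$ are at most $\langle Q\rangle$.

(i) For a bump, $-\psi_i'\ge0$ and $\int f_i(-\psi_i')=4\pi^2/\gamma^2$. Since $|b_1'|\le b_1$, the weight $b_1$ varies by a factor of at most $e^\gamma$ as $\xi_i$ crosses its support. Therefore $\langle Q\rangle\le4\pi^2e^\gamma/(\gamma^2k)$.

(ii) Here $Y=(M-1)/\xi-\beta$ and $Q=(Y+\beta)^2/(M-1)$. Equation (3) becomes
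$$\frac{M-2}{M-1}\,\sigma^2=V(\mathbf g)+\frac{(\beta+g_1)^2}{M-1}.$$
The two bounds follow from $V(\mathbf g)\le0$ and $\sigma^2\ge0$. ∎

### A fixed set of users

Fix a nonempty set $U$ of users. Let $X_x$ be the support of $x$ among their records, and let $\Phi_j$ count the $K$-apps with $X_x=j$. Put
$$Z(U)=E|\Omega|>0,\qquad h_j(U)=E\Phi_j/Z(U).$$
Also put $\mathbf h(\emptyset)=(1,0,\dots)$.

**Lemma 3.** *For $\mathbf h=\mathbf h(U)$, there is a probability measure $w$ on $[0,1]$ with $\|\mathbf h-\int\mathbf S\,dw\|^2\le C\kappa$. Moreover,*
$$\|\mathbf h-\mathbf S(h_1)\|^2\le4V(\mathbf h)+C\kappa.\tag{4}$$
*Under (G), also $V(\mathbf h)\ge-(\beta+h_1)^2/(M-1)$.*

*Proof.* The empty set is immediate. Otherwise choose $x$ with probability $\Pr[X_x\ge1]/Z(U)$, and then condition on $X_x\ge1$. In this experiment, $X_x$ has law $\mathbf h$. Before conditioning, $X_x$ is $\mathrm{Bin}(m_x,\rho_x)$ given the visibilities, where $m_x$ counts the lists in $U$ that contain $x$.

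Under (G), let $\mathbf g$ be the conditional law of $X_x$ given $x$. Lemma 2(ii) applies to it.

Under (S), the law of $\xi_a$ dominates $\gamma^2$ times Lebesgue measure on an interval of length $\gamma$, on which $\rho_a\ge\gamma$. So we may generate $\xi_a$ by *marking* $a$ with probability $\gamma^3/2$, drawing a bump if it is marked, and drawing from a residual law otherwise. Let $J$ be the set of marked apps in $x$. Let $\mathbf g$ be the conditional law of $X_x$ given $x$, $J$ and the unmarked visibilities. Lemma 2(i) applies with $k=|J|$ and $t=\sum_{a\in x\setminus J}\xi_a$.

We must check that conditioning leaves $J$ large. Fix $x$, an app $a\in x$, and the marks and visibilities of the other apps. The probability $b(\rho_a)$ of $X_x\ge1$ is increasing and concave in $\rho_a$, with $b(0)=0$. Thus $\rho_ab(1)\le b(\rho_a)\le b(1)$. By Bayes' rule, $a$ is marked with conditional probability at least $\gamma^4/2$. Hence $|J|$ stochastically dominates $\mathrm{Bin}(K,\gamma^4/2)$, and
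$$E\frac1{|J|+1}\le\frac2{\gamma^4K}.$$

In both cases we have a random law $\mathbf g$ with
$$\mathbf h=E\mathbf g,\qquad E\|\mathbf g-\mathbf S(g_1)\|^2\le C\kappa,\qquad EV(\mathbf g)\ge-C\kappa .$$
Let $w$ be the law of $g_1$. Jensen's inequality gives the first claim.

The definition of $V$ gives
$$V(\mathbf h)=\mathrm{Var}(g_1)+EV(\mathbf g).\tag{5}$$
By Lemma 1(i),
$$\|E\mathbf S(g_1)-\mathbf S(h_1)\|^2\le2\,\mathrm{Var}(g_1)\le2V(\mathbf h)+C\kappa .$$
Together with the first claim, this proves (4). Under (G), Lemma 2(ii) and (5) give
$$V(\mathbf h)\ge\mathrm{Var}(g_1)-\frac{(\beta+h_1)^2+\mathrm{Var}(g_1)}{M-1}\ge-\frac{(\beta+h_1)^2}{M-1}.\qquad∎$$

**Lemma 4.** *For fixed nonempty $U$, with $Z=Z(U)$ and realized RAD $\mathbf H$,*
$$\mathrm{Var}|\Omega|\le\frac{2K^2}{\ell}Z^2,\qquad E\|\mathbf H-\mathbf h(U)\|^2\le\frac{8K^2}\ell .$$

*Proof.* Call $\{u:a\in D_u\}$ the column of $a$. Columns are independent, so disjoint $K$-apps have independent supports. Therefore $\mathrm{Var}|\Omega|$ and $\sum_j\mathrm{Var}\,\Phi_j$ are both at most
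$$I=\sum_{(x,y):\,x\cap y\ne\emptyset}\Pr[x,y\in\Omega].$$

We bound $I$ by double counting. Count the triples $(x,y,b)$ in which $x,y\in\Omega$ intersect, $b\notin x\cup y$, and some record of $U$ contains $y\cup\{b\}$.

Fix intersecting $x,y$ and condition on the columns of $x\cup y$. If $x,y\in\Omega$, choose a record containing $y$. Its expected number of apps outside $x\cup y$ is at least $\ell-2K$. So the expected number of triples is at least $(\ell-2K)I$.

Next, map a triple to $(x,y')\in\Omega^2$, where $y'=(y\setminus\{a\})\cup\{b\}$ and $a$ is the first app of $x\cap y$. The triple is determined by its image, by $a\in x$ and by $b\in y'$. So there are at most $K^2|\Omega|^2$ triples. It follows that
$$(\ell-2K)I\le K^2E|\Omega|^2\le K^2(Z^2+I).$$
Since $\ell\ge6K^2$, we get $I\le2K^2Z^2/\ell$.

Finally,
$$Z(\mathbf H-\mathbf h)=(Z-|\Omega|)\mathbf H+(\boldsymbol\Phi-E\boldsymbol\Phi),$$
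also when $\Omega$ is empty. Hence $Z^2E\|\mathbf H-\mathbf h\|^2\le4I$. ∎

*Proof of Theorem 1.* Apply Lemmas 3 and 4 to the set of all users. ∎

## Appendix B. Proof of Theorem 2

A single user may own most of $\Omega$, so we cannot assume concentration over the choice of users. We remove users one at a time instead. The process $U_t$ is a finite Markov chain with generator
$$\mathcal Lf(U)=\sum_{u\in U}\big(f(U\setminus\{u\})-f(U)\big).$$

Let $\eta=\max_xE\rho_x^2/E\rho_x$. Under (G), $\eta=\big(\frac{\beta+1}{\beta+2}\big)^M$. Under (S), the lower half of $I_a$ gives $E[\rho_a(1-\rho_a)]\ge\gamma^4/4$, so $\eta\le(1-\gamma^4/4)^K$. In both cases $\eta\le4\kappa$.

**Lemma 5.** *For every $U$, $\ \mathcal Lh_1(U)\le-V(\mathbf h(U))+\eta$.*

*Proof.* If $|U|\le1$, then $\mathcal Lh_1=V=0$. Otherwise put $Z=Z(U)$ and $\mathbf h=\mathbf h(U)$. Let $c_uZ$ and $d_uZ$ be the expected numbers of $K$-apps of $D_u$ with support 1 and 2, respectively. Then $\sum_uc_u=h_1$ and $\sum_ud_u=2h_2$.

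Removing $u$ leaves $(1-c_u)Z>0$ distinct $K$-apps and $(h_1-c_u+d_u)Z$ unique ones in expectation. So $\Delta_u=h_1(U\setminus\{u\})-h_1$ satisfies
$$(1-c_u)\Delta_u=d_u-c_u(1-h_1).\tag{6}$$

We claim that $d_u\le\eta(1-c_u)$. Given the visibilities, $x$ occurs among the other users with probability $b(\rho_x)=1-(1-\rho_x)^m$, where $m$ counts their lists containing $x$. The contribution of $x$ to $d_uZ$ is at most $E[\rho_xb(\rho_x)]$. The function $b(\rho)/\rho$ is nonincreasing, so it has nonpositive covariance with $\rho$ under the law of $\rho_x$ weighted by $\rho_x$. This says that
$$E[\rho_xb(\rho_x)]\le\frac{E\rho_x^2}{E\rho_x}\,Eb(\rho_x).$$
Summing over $x$ proves the claim.

By (6), $\Delta_u\le\eta$. Summing (6) over $u$ now gives
$$\mathcal Lh_1=\sum_u(1-c_u)\Delta_u+\sum_uc_u\Delta_u\le2h_2-h_1(1-h_1)+\eta.\qquad∎$$

*Proof of Theorem 2.* We have $\frac d{dt}Eh_1(U_t)=E\mathcal Lh_1(U_t)$ and $0\le h_1\le1$. Lemma 5 therefore gives
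$$\int_{t_0}^{t_0+T}EV(\mathbf h(U_t))\,dt\le1+4\kappa T .$$
By (4), the average of $E\|\mathbf h(U_t)-\mathbf S(h_1(U_t))\|^2$ over this interval is at most $4/T+C\kappa$. By Lemma 1(i),
$$\|\mathbf H-\mathbf S(H_1)\|\le\|\mathbf h-\mathbf S(h_1)\|+(1+\sqrt2)\|\mathbf H-\mathbf h\| .$$
The lifetimes are independent of the records, so Lemma 4 applies conditionally on $U_t$ and bounds the last term. ∎

## Appendix C. Proof of Theorem 3

(a) Inequality (4) implies $V(\mathbf h)\ge-C\kappa$. Hence $\mathcal Lh_1\le C\kappa$ by Lemma 5, and
$$E[h_1(U_{t+s})\mid U_t]\le h_1(U_t)+C\kappa s.\tag{7}$$
Take expectations and apply Lemma 4 at both times.

(b) Put $B_t=1-h_1(U_t)\in[0,1]$. By (7),
$$E(B_{t+s}-B_t)^2=EB_{t+s}^2-EB_t^2-2E[B_t(B_{t+s}-B_t)]\le EB_{t+s}^2-EB_t^2+C\kappa s .$$
The integral of $EB_{t+s}^2-EB_t^2$ over any interval is at most $s$. Divide by $T$ and apply Lemma 4.

(c) The lower bound holds because the samples are nested. For the upper bound, let $W=\binom{|D_u|}K$, and let $W_t$ count the $K$-apps of $D_u$ found in no record of $U_t\setminus\{u\}$. Then $P_u(t)=E[W_t/W]$, with $0/0=1$. Lemma 4 for $U=\{u\}$ gives
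$$\Big|P_u(t)-\frac{EW_t}{EW}\Big|\le\frac{E|W-EW|}{EW}\le\frac{\sqrt2K}{\sqrt\ell}.$$

Let $E^*$ denote expectation after weighting the law of each $\rho_a$ by $\rho_a$. The visibilities remain independent. The ratio $EW_t/EW$ is an average over $x\subseteq A_u$, with weights independent of $t$, of
$$E^*F_x(\xi_x+t),\qquad F_x(z)=(1-e^{-z})^{m},$$
where $m$ counts the other lists containing $x$. Each $F_x$ is a distribution function on $[0,\infty)$. Increasing $t$ by $s$ therefore changes this term by at most $\sup_y\Pr^*[y\le\xi_x\le y+s]$.

Under (G), $\xi_x$ is now gamma with shape $M$ and rate $\beta+1$. Its density is at most $(\beta+1)/\sqrt{2\pi(M-1)}\le\sqrt\kappa$, which suffices.

Under (S), we use the Kolmogorov–Rogozin inequality [18]: if each of $K$ independent variables puts mass at most $1-\delta$ on every interval of length $\lambda$, then their sum puts mass at most $C/\sqrt{K\delta}$ on every such interval. The weighted law of $\xi_a$ dominates $\gamma^3$ times Lebesgue measure on an interval of length $\gamma$. So we may take $\lambda=\gamma/2$ and $\delta=\gamma^4/2$. An interval of length $s$ then has mass at most
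$$\frac{C(1+2s/\gamma)}{\gamma^2\sqrt K}\le C(1+s)\sqrt\kappa.\qquad∎$$

## Appendix D. Proof of Theorem 4

(a) Lemmas 3 and 5 give $\mathcal Lh_1\le(\beta+h_1)^2/(M-1)+\eta$. The function $h\mapsto1/(\beta+h)$ is convex and decreasing, so
$$\mathcal L\frac1{\beta+h_1}\ge-\frac{\mathcal Lh_1}{(\beta+h_1)^2}\ge-\frac1{M-1}-\frac\eta{\beta^2}.$$
Take expectations and integrate from $M\tau$ to $M\tau'$, where $\tau<\tau'$. Since $M\eta\to0$, Lemma 4 and bounded convergence give
$$\frac1{\beta+\theta(\tau')}-\frac1{\beta+\theta(\tau)}\ge-(\tau'-\tau).$$

(b) We build the logarithm of the number of $K$-apps as an upper envelope, as in the Hopf–Lax formula. Put
$$y(\tau)=\tau+\frac1{\beta+\theta(\tau)},\qquad F(\tau)=-\int_0^\tau\theta,\qquad\Lambda(z)=\min_{0\le v\le1}\Big\{vz-\ln\Big(1+\frac v\beta\Big)\Big\}.$$
The minimizer is unique, equals $\Lambda'(z)$, and is nonincreasing in $z$. It satisfies $\Lambda'(y(\tau)-\tau)=\theta(\tau)$. On $[1/(\beta+1),1/\beta]$ we have $\Lambda(z)=1-\beta z+\ln(\beta z)$.

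For integers $0\le i\le M$, let
$$\tau_i=i/\sqrt M,\qquad y_i=y(\tau_i),\qquad a_i=F(\tau_i)-\Lambda(y_i-\tau_i).$$
The function $F(\tau)-a_i-\Lambda(y_i-\tau)$ vanishes at $\tau_i$. Its derivative is $\Lambda'(y_i-\tau)-\Lambda'(y(\tau)-\tau)$ almost everywhere. By (1), this is nonpositive before $\tau_i$ and nonnegative after it. Hence
$$a_i+\Lambda(y_i-\tau)\le F(\tau),\quad\text{with equality at }\tau=\tau_i.\tag{8}$$

**The lists.** A block of type $i$ consists of $m_i=\lceil e^{My_i}\rceil$ users with the same list of $L$ apps. Different blocks use disjoint apps. Choose $L$ so that $\ell\ge2MK^2$. Take $\lceil Re^{Ma_i}\rceil$ blocks of type $i$, where $R\ge\max_ie^{-Ma_i}$ is chosen below. The expected number of distinct $K$-apps at time $t$ is
$$\bar Z(t)=\binom LK\sum_i\lceil Re^{Ma_i}\rceil\phi_i(t),\qquad\phi_i(t)=E\big[1-(1-e^{-t-\xi})^{m_i}\big],$$
where $\xi$ is gamma with shape $M$ and rate $\beta$. Put
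$$F_M(\tau)=\frac1M\ln\frac{\bar Z(M\tau)}{R\binom LK}.$$

**Convergence of $F_M$.** For $0\le v\le1$, we have $1-(1-p)^m\le(mp)^v$ and $Ee^{-v\xi}=(1+v/\beta)^{-M}$. Thus $\phi_i(M\tau)\le2e^{M\Lambda(y_i-\tau)}$, and (8) gives $F_M\le F+o(1)$.

For the lower bound, put $z_i=y_i-\tau_i\in[1/(\beta+1),1/\beta]$. Integrating the gamma density over $[Mz_i-1,Mz_i]$ and using Stirling's formula, we get, uniformly in $i$,
$$\phi_i(M\tau_i)\ge(1-e^{-1})\Pr[\xi\le Mz_i]\ge e^{M\Lambda(z_i)-o(M)} .$$
So $F_M(\tau_i)\ge F(\tau_i)-o(1)$. The function $F$ is 1-Lipschitz, and so is $F_M$ by (2). Hence $F_M\to F$ pointwise, whatever the choice of $R$.

**Convergence of unicity.** By (2) and Lemma 2(ii), $(\ln\phi_i)''\ge-(1+\beta)^2/(M-1)$. Sums of log-convex functions are log-convex, so $F_M(\tau)+(1+\beta)^2\tau^2$ is convex. Derivatives of pointwise convergent convex functions converge at interior points where the limit is differentiable. Therefore $-F_M'(\tau)\to\theta(\tau)$ at every continuity point $\tau>0$.

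By (2), $-F_M'(\tau)$ is the expected number of unique $K$-apps at time $M\tau$, divided by $\bar Z(M\tau)$. For fixed $M$ and $L$, the numbers of unique and of distinct $K$-apps are sums of $O(R)$ independent bounded block contributions. Also, $\bar Z(M\tau)/R$ is bounded away from zero for $0\le\tau\le M$. By Chebyshev's inequality, we can choose $R$ so large that
$$\Pr\big[\,|H_1(M\tau)+F_M'(\tau)|>1/M\,\big]\le1/M\qquad\text{for every }0\le\tau\le M .$$
Thus $H_1(M\tau)\to\theta(\tau)$ in probability at every continuity point $\tau>0$. ∎
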